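\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\remark}{\noindent{\bf Remark. }}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Chebyshev Constant with Free Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the $n$th Chebyshev constant which Horv\'ath introduced for infinite quadratic programming, the masses of the $n$ atoms are free. We determine how fast this constant tends to the Wiener energy for the logarithmic kernel. For every planar compact set of positive capacity the error lies between $d_n$ and $d_m+C/(n-m+1)$, $m\le n$. Here $C$ is absolute, and $d_m$ is the least increase in the logarithm of the capacity needed to enclose the set in one with $m$ components. In particular the error is $O(1/n)$ on all uniformly perfect sets, a rate which equal masses do not always reach. On the real line, with unrestricted atoms, the bounds become $d_n+(\log 2)/n$ and $d_m+(\log 2)/(n-m+1)$, and both are attained.
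\end{abstract}
\maketitle

\section{Introduction}

The Chebyshev constant is a classical discrete counterpart of energy. One places $n$ charges so that the minimum of their potential on a compact set $K$ is as large as possible. For the logarithmic kernel these maxima tend to the Wiener energy $w(K)$, by the theorem of Fekete and Szeg\H{o} (cf. \cite[Section 5.5]{ra}). For general kernels see \cite{fana}, \cite{fare}. In all these works the charges are equal. In order to discretize quadratic programming problems, Horv\'ath \cite[Definition 4]{ho} admitted every measure of the given class whose support has at most $n$ points, so that the masses are optimized together with the positions. Theorem 3 of \cite{ho} concerns the limit of the resulting constants. We ask how many atoms are needed for a given accuracy, and which property of $K$ decides this. We answer for the logarithmic kernel and the class of all probability measures.

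With equal masses, placed anywhere in the plane, the error is $\frac1n\log W_n$, where $W_n=\|T_n\|_K/\capa(K)^n$ is the Widom factor of the Chebyshev polynomial $T_n$. On the real line $W_n\ge2$ by Schiefermayr \cite{s}. The sequence $W_n$ is bounded on finite unions of intervals (Widom \cite{wi}, Totik \cite{t}), where in general it does not converge, and on real Parreau--Widom sets (Christiansen, Simon and Zinchenko \cite{csz}). Andrievskii \cite{a} proved $W_n=O(\log n)$ for finite unions of nondegenerate continua, and $W_n=O(n^c)$ for uniformly perfect subsets of the line. Widom factors can grow at any subexponential rate \cite{gh}, and they are unbounded even on some Julia sets (see \cite[Proposition 7.6]{ba}). Unequal masses which are prescribed in advance were studied on an interval by Farkas, Nagy and R\'ev\'esz \cite{fnr}. Polynomials with few distinct zeros on the unit circle were considered by Konyagin and Lev \cite{kl}, and the sharp bound there comes from a theorem of Dubinin \cite{du}. We know of no earlier result on free masses for general compact sets.

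It turns out that the problem with free masses has one answer for all compact sets. Let $e_n$ be the error with $n$ atoms on $K$, and let $d_m$ be the infimum of $\log(\capa F/\capa K)$ over the compact sets $F\supset K$ with at most $m$ components. We prove that
$$d_n\le e_n\le d_m+\frac{C}{n-m+1}\qquad(1\le m\le n)$$
with an absolute constant $C$. Thus each component costs one atom, and $N$ further atoms bring the remaining error down to $C/(N+1)$, whatever the shape and the position of the components. It follows that $e_n=O(1/n)$ on every uniformly perfect set. On the real line we find the best constants. They extend Schiefermayr's inequality, and they show that the free-mass analogue of the Widom factor tends to $2$ exactly when $nd_n\to0$. The freedom of the masses is essential in the proofs, and we make no claim on Pommerenke's question (cf. \cite{a}) whether $W_n$ is bounded on continua.

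In the plane we do not construct the masses. The minimax theorem reduces their existence to a lower estimate for a mutual energy, which we obtain by smearing charges, a device going back to Onsager \cite{on}. The positions come from Hardy's inequality in a sublevel set of the Green function. On the line we use a conformal map onto a slit strip, Dubinin's theorem and a fixed point argument.

Section 2 fixes the notation and lists the known tools. Section 3 treats arbitrary compact sets in the plane, and Section 4 treats the real line. The Appendix contains examples on the possible rates and on the cases of equality.

\section{Definitions and Notation}

The kernel is $k(x,y)=\log\frac1{|x-y|}$ on $\C\times\C$. As in \cite{ho}, $\mathcal M_1(H)$ is the set of probability measures on $H$, and
$$U^\mu(y)=\int k(x,y)\,d\mu(x),\qquad E(\mu,\nu)=\int U^\mu d\nu,\qquad E(\mu)=E(\mu,\mu).$$
For a compact set $F$ we put $w(F)=\inf_{\mu\in\mathcal M_1(F)}E(\mu)$ and $\capa F=e^{-w(F)}$. Throughout, $K\subset\C$ is a compact set of positive capacity.

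\begin{defi}
Let $\mathcal R_n(H)$ be the set of measures in $\mathcal M_1(H)$ with at most $n$ points in their support. The $n$th Chebyshev constant is
$$M_n(H,K):=\sup_{\mu\in\mathcal R_n(H)}\ \inf_{y\in K}U^\mu(y).$$
The restricted and the unrestricted errors are
$$e_n(K):=w(K)-M_n(K,K),\qquad e_n^*(K):=w(K)-M_n(\C,K).$$
\end{defi}

In the notation of \cite{ho}, $M_n(H,K)=\underline q(\mathcal R_n(H),\mathrm{Ex}\,\mathcal M_1(K))$. Approximating the masses by rational numbers we see that
\begin{equation}\label{poly}
e_n^*(K)=\inf_P\frac1{\deg P}\log\frac{\|P\|_K}{\capa(K)^{\deg P}},
\end{equation}
where $P$ runs over the nonconstant monic polynomials with at most $n$ distinct zeros. In particular $ne_n^*\le\log W_n$.

\begin{defi}
$$d_n(K):=\inf\Big\{\log\frac{\capa F}{\capa K}:\ F\supset K\text{ is compact with at most $n$ components}\Big\}.$$
\end{defi}

We omit $K$ when it is clear. Passing to a small closed neighbourhood of $F$ does not increase the number of components and changes the capacity arbitrarily little. Hence $d_n$ decreases to zero, and in the definition we may assume that no component of $F$ is a point. Orthogonal projection increases neither the capacity nor the number of components. So for $K\subset\R$ it is enough to consider unions of at most $n$ disjoint nondegenerate intervals.

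If $\capa F>0$, then $\omega_F$ is the equilibrium measure and $g_F=w(F)-U^{\omega_F}\ge0$ is the Green function. The set $F$ is regular if $g_F$ is continuous and vanishes on $F$. Finite unions of nondegenerate continua are regular. We write $B(z,r)$ for a closed disc, and $cB$ for the disc with the same centre as $B$ and $c$ times its radius. Integrals without an indicated measure are taken with respect to area.

The following facts are standard; for (a) and (b) see \cite{la} and \cite{ra}.

\begin{lemma}\label{facts}
{\rm(a)} Let $\lambda$ be the difference of two compactly supported measures of finite energy and equal mass. Then $\int|\nabla U^\lambda|^2=2\pi E(\lambda)$. Moreover $2\pi\int\phi\,d\lambda=\int\nabla\phi\cdot\nabla U^\lambda$ for every continuous $\phi\in W^{1,2}(\C)$ of compact support.

\noindent{\rm(b)} Let $F$ be regular, $\eps>0$ and $G=\{g_F<\eps\}$. Every component of $G$ is simply connected and meets $F$. Furthermore $(\eps-g_F)_+\in W^{1,2}(\C)$, and
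$$\capa\{g_F\le\eps\}=e^\eps\capa F,\qquad\int_G|\nabla g_F|^2=2\pi\eps.$$

\noindent{\rm(c)} In the situation of {\rm(b)} let $\rho(z)=\dist(z,\C\setminus G)$. Then
$$\int_G\frac{(\eps-g_F)^2}{\rho^2}\le32\pi\eps.$$
\end{lemma}

Part (c) follows from (b) and Ancona's form of Hardy's inequality \cite{an}: if $D\ne\C$ is a simply connected domain, then $\int_D\phi^2\dist(\cdot,\partial D)^{-2}\le16\int_D|\nabla\phi|^2$ for $\phi\in W_0^{1,2}(D)$. We also need the minimax theorem \cite[Theorem 5.2]{fare}, in the following special case.

\begin{lemma}\label{minimax}
If $X\subset\C$ is finite and $S\subset\C$ is compact, both nonempty, then
$$\sup_{\mu\in\mathcal M_1(X)}\ \inf_{\nu\in\mathcal M_1(S)}E(\mu,\nu)=\inf_{\nu\in\mathcal M_1(S)}\ \sup_{\mu\in\mathcal M_1(X)}E(\mu,\nu).$$
\end{lemma}

\section{Compact Sets in the Plane}

\subsection{The Rate of Convergence}

\begin{theorem}\label{main}
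There is an absolute constant $C$ such that for every compact set $K\subset\C$ of positive capacity and all $1\le m\le n$,
$$d_n(K)\le e_n^*(K)\le e_n(K)\le d_m(K)+\frac{C}{n-m+1}.$$
\end{theorem}

The proof rests on two lemmas. The first turns an arbitrary covering by discs into a measure on their centres. No assumption is made on the radii or on the overlaps.

\begin{lemma}\label{discs}
There is an absolute constant $A>1$ with the following property. If $B_j=B(x_j,r_j)$, $r_j>0$, $j=1,\dots,n$, and $X=\{x_1,\dots,x_n\}$, then
$$\sup_{\mu\in\mathcal M_1(X)}\ \inf_{y\in\bigcup B_j}U^\mu(y)\ge w\Big(\bigcup_{j=1}^nAB_j\Big).$$
\end{lemma}

\begin{proof}
By Vitali's lemma there are pairwise disjoint discs $B_j$, $j\in J$, such that $S=\bigcup_{j\in J}3B_j$ contains all the given discs. Below, $j$ runs over $J$. Split $S$ into disjoint Borel sets $S_j\subset3B_j$. Given $\nu\in\mathcal M_1(S)$, put
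$$\nu_j=\nu|_{S_j},\qquad a_j=\nu(S_j),\qquad\mu=\sum a_j\delta_{x_j}.$$
By Lemma \ref{minimax} it is enough to prove that $E(\mu,\nu)\ge w(\bigcup AB_j)$.

Let $\tau_r$ be the normalized area measure on $B(0,r)$. For a positive measure $\lambda$ of compact support,
\begin{equation}\label{smear}
U^{\lambda*\tau_r}\le U^\lambda,\qquad U^{\lambda*\tau_r}\le\|\lambda\|\Big(\log\frac1r+\frac12\Big).
\end{equation}
Define
$$\mu_j'=a_j\delta_{x_j}*\tau_{r_j},\qquad\nu_j'=\nu_j*\tau_{r_j},\qquad\sigma_j=\tfrac12(\mu_j'+\nu_j'),$$
and let $\mu',\nu',\sigma$ be the corresponding sums over $j$. These measures have bounded densities. Applying the first inequality of \eqref{smear} in each variable we get
\begin{equation}\label{polar}
E(\mu,\nu)\ge E(\mu',\nu')=E(\sigma)-\tfrac14E(\nu'-\mu').
\end{equation}

We first estimate the last term. The function $\phi=U^{\nu'-\mu'}$ is of class $C^1$. Let $h$ be the centred Hardy--Littlewood maximal function of $|\nabla\phi|$. (Its use for dilated discs follows \cite{bo}.) If $y\in3B_j$ and $z\in B_j$, then $4B_j\subset B(z,5r_j)$, so
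$$|\phi*\tau_{r_j}(y)-\phi*\tau_{r_j}(x_j)|\le\frac{3r_j}{\pi r_j^2}\int_{4B_j}|\nabla\phi|\le75\,r_j\,h(z).$$
We integrate in $y$ with respect to $\nu_j$ and sum over $j$. Since the discs $B_j$ are disjoint,
$$E(\nu'-\mu')=\int\phi\,d(\nu'-\mu')\le75\sum a_jr_j\inf_{B_j}h\le75\Big(\sum a_j^2\Big)^{1/2}\Big(\frac1\pi\int h^2\Big)^{1/2}.$$
By the maximal theorem and Lemma \ref{facts}(a), $\int h^2$ is at most an absolute constant times $E(\nu'-\mu')$. Hence, with an absolute constant $c>0$,
\begin{equation}\label{loss}
\tfrac14E(\nu'-\mu')\le c\sum a_j^2.
\end{equation}

This loss is recovered by smearing once more. Let $\Lambda=8e^{c+1/2}$, $\tilde\sigma_j=\sigma_j*\tau_{\Lambda r_j}$ and $\tilde\sigma=\sum\tilde\sigma_j$. By \eqref{smear}, $E(\sigma_i,\sigma_j)\ge E(\tilde\sigma_i,\tilde\sigma_j)$ for $i\ne j$. The measure $\sigma_j$ has mass $a_j$ and is supported in $4B_j$. Therefore, by \eqref{smear} again,
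$$E(\sigma_j)-E(\tilde\sigma_j)\ge a_j^2\Big(\log\frac1{8r_j}-\log\frac1{\Lambda r_j}-\frac12\Big)=c\,a_j^2.$$
Thus $E(\sigma)\ge E(\tilde\sigma)+c\sum a_j^2$. Together with \eqref{polar} and \eqref{loss} this gives $E(\mu,\nu)\ge E(\tilde\sigma)$. As $\tilde\sigma$ is a probability measure on $\bigcup(\Lambda+4)B_j$, the lemma holds with $A=\Lambda+4$.
\end{proof}

\begin{lemma}\label{cover}
Let $F\supset K$ be a regular compact set with at most $m$ components, and let $\eps>0$. Then $K$ can be covered by at most $m+C/\eps$ discs $B_j$, centred in $K$, such that $g_F\le\eps$ on each $AB_j$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Let $G$ and $\rho$ be as in Lemma \ref{facts}, and let $\phi=\eps-g_F$. Then
\begin{equation}\label{total}
\int_G\Big(\frac{\phi^2}{\rho^2}+|\nabla\phi|^2\Big)\le34\pi\eps.
\end{equation}
For $z\in K$ put $B_z=B(z,\rho(z)/A)$. Clearly $g_F\le\eps$ on $AB_z$. Let $K_0$ be the set of those $z\in K$ for which $B_z$ does not contain the component of $F$ through $z$. Taking one disc for each component of $F$ that meets $K\setminus K_0$, we cover $K\setminus K_0$ by at most $m$ discs.

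Let $z\in K_0$ and $0<s<\rho(z)/(5A)$. The circle $|\zeta-z|=s$ lies in $G$, and $\rho\le2\rho(z)$ on it. It meets $F$, so $\phi=\eps$ at one of its points. For almost every $s$ the function $\phi$ is absolutely continuous on the circle. If $\phi\ge\eps/2$ on the whole circle, then the line integral of $\phi^2/\rho^2$ is at least $\pi s\eps^2/(8\rho(z)^2)$. Otherwise $\phi$ oscillates by at least $\eps/2$, and the line integral of $|\nabla\phi|^2$ is at least $\eps^2/(8\pi s)$. Both bounds exceed $s\eps^2/(8\pi\rho(z)^2)$. Integrating in $s$ we obtain
\begin{equation}\label{local}
\int_{\frac15B_z}\Big(\frac{\phi^2}{\rho^2}+|\nabla\phi|^2\Big)\ge\frac{\eps^2}{400\pi A^2}\qquad(z\in K_0).
\end{equation}
By the $5r$-covering lemma there are points $z_j\in K_0$ such that the discs $\frac15B_{z_j}$ are disjoint and the discs $B_{z_j}$ cover $K_0$. By \eqref{total} and \eqref{local} their number is at most $C/\eps$, where $C=13600\pi^2A^2$.
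\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mu\in\mathcal R_n(\C)$ and $t=\inf_KU^\mu$. The compact set $L=\{U^\mu\ge t\}$ contains $K$. It is the closure of $\{U^\mu>t\}$, and by the maximum principle each component of the latter set contains an atom. So $L$ has at most $n$ components. The Green function of its complement is $t-U^\mu$, whence $w(L)=t$ and $d_n\le w(K)-t$. This proves the first inequality. The second is trivial.

For the third, let $F\supset K$ be regular with at most $m$ components, and let $\eps>C/(n-m+1)$ with the constant of Lemma \ref{cover}. That lemma covers $K$ by at most $n$ discs $B_j$ centred in $K$. By Lemma \ref{discs} and Lemma \ref{facts}(b),
$$M_n(K,K)\ge w\Big(\bigcup AB_j\Big)\ge w(\{g_F\le\eps\})=w(F)-\eps.$$
It remains to take the infimum of $w(K)-w(F)+\eps$ over $F$ and $\eps$.
\end{proof}

\begin{corollary}\label{rates}
{\rm(a)} If $K$ has $m$ components, then $e_n\le C/(n-m+1)$ for $n\ge m$.

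\noindent{\rm(b)} If one of the sequences $ne_n$, $ne_n^*$, $nd_n$ is bounded, then so are the others.

\noindent{\rm(c)} For $0<\gamma<1$ the sequences $n^\gamma e_n$, $n^\gamma e_n^*$, $n^\gamma d_n$ have the same upper limit and the same lower limit.
\end{corollary}

\begin{proof}
In (a) we have $d_m=0$. For (b) take $m=\lceil n/2\rceil$. For (c) fix $\gamma<\gamma'<1$. To compare the upper limits take $m=n-\lfloor n^{\gamma'}\rfloor$, and to compare the lower limits take $n=m+\lfloor m^{\gamma'}\rfloor$. In both cases $n/m\to1$ and $C/(n-m+1)=o(n^{-\gamma})$.
\end{proof}

\subsection{Uniformly Perfect Sets}

By a theorem of Pommerenke \cite{p}, $K$ is uniformly perfect if and only if there is a $\lambda\in(0,1)$ such that
\begin{equation}\label{up}
\capa(K\cap B(z,r))\ge\lambda r\qquad(z\in K,\ 0<r\le\diam K).
\end{equation}
Such sets are regular, by Wiener's criterion.

\begin{theorem}\label{perfect}
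If $K$ satisfies \eqref{up}, then $e_n(K)\le C(\lambda)/n$ for all $n$.
\end{theorem}

\begin{proof}
By Theorem \ref{main} it is enough to prove such a bound for $d_n$. We begin with the usual decay estimate for $g_K$. Let $z\in K$, $r\le\diam K$, $S=K\cap B(z,r/4)$ and $b=\log\frac r{2\capa S}$, so that $0<b\le\log\frac2\lambda$. By the definition of $g_S$ we have $g_S\le b$ on $B(z,r/4)$, and $g_S\ge b+\log\frac32$ on $\partial B(z,r)$. The maximum principle in $B(z,r)\setminus S$ gives
\begin{equation}\label{decay}
\max_{B(z,r/4)}g_K\le\frac b{b+\log\frac32}\max_{B(z,r)}g_K\le\frac{\log(2/\lambda)}{\log(3/\lambda)}\max_{B(z,r)}g_K.
\end{equation}

Let $G=\{g_K<\eps\}$, and suppose that $G$ has more than one component. In each component $D$ choose a point $z\in K$. Since the other components also meet $K$, we have $\rho(z)\le\diam K$. Iterating \eqref{decay}, starting from $r=\rho(z)$, we find a $\kappa=\kappa(\lambda)\in(0,1)$ such that $g_K\le\eps/2$ on $B(z,\kappa\rho(z))$. Consequently
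$$\int_D\frac{(\eps-g_K)^2}{\rho^2}\ge\frac{\pi\kappa^2\eps^2}{16}.$$
By Lemma \ref{facts}(c), $G$ has at most $512/(\kappa^2\eps)$ components. So for $\eps=512/(\kappa^2n)$ the set $\overline G$ has at most $n$ components in any case. Its capacity is at most $e^\eps\capa K$, and hence $d_n\le\eps$.
\end{proof}

\remark Theorem \ref{perfect} is false for equal masses. Julia sets are uniformly perfect \cite{mr}, while the Widom factors are unbounded on every hyperbolic polynomial Julia set of Hausdorff dimension less than one \cite[Proposition 7.6]{ba}.

\section{Compact Sets on the Real Line}

On the line the unrestricted error satisfies inequalities of the same form with explicit constants. We show in the Appendix that both are attained for all $m\le n$.

\begin{theorem}\label{real}
For every compact set $K\subset\R$ of positive capacity and all $1\le m\le n$,
$$d_n(K)+\frac{\log2}n\le e_n^*(K)\le d_m(K)+\frac{\log2}{n-m+1}.$$
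\end{theorem}

We need two known results and two further lemmas.

\begin{lemma}[Dubinin \cite{du}; see also {\cite[Theorem 3]{di}}]\label{dub}
A union of $n$ segments of unit length issuing from the origin has capacity at most $4^{-1/n}$.
\end{lemma}

\begin{lemma}\label{cond}
Let $S$ be compact with $\capa S>0$, and let $R>0$. If a continuous function $\phi\in W^{1,2}(\C)$ equals $R$ on $S$ and vanishes for $|z|\ge\varrho$, then
$$\int|\nabla\phi|^2\ge\frac{2\pi R^2}{\log(\varrho/\capa S)}.$$
\end{lemma}

\begin{proof}
Let $\lambda$ be $\omega_S$ minus the uniform probability measure on $|z|=\varrho$. Then $\int\phi\,d\lambda=R$ and $E(\lambda)=\log(\varrho/\capa S)$. Apply Lemma \ref{facts}(a) and the Cauchy--Schwarz inequality.
\end{proof}

The next lemma replaces the identity $\|T_n\|_K=2\capa(K_n)^n$, where $K_n=\{x\in\R:|T_n(x)|\le\|T_n\|_K\}$, on which the theory with equal masses is built (cf. \cite[Section 2]{csz}). For equal masses its two bounds coincide.

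\begin{lemma}\label{comb}
Let $x_1<\dots<x_n$, $\alpha_j>0$, $\sum\alpha_j=1$ and $t\in\R$. Put
$$u(z)=\sum_{j=1}^n\alpha_j\log|z-x_j|,\qquad F=\{x\in\R:u(x)\le t\},\qquad\tau=t-\log\capa F.$$

\noindent{\rm(a)} We have $\tau\ge\frac1n\log2$.

\noindent{\rm(b)} If $\max_{[x_j,x_{j+1}]}u\ge t$ for all $1\le j<n$, then $\tau\le(\log2)\sum\alpha_j^2$.
\end{lemma}

\begin{proof}
The function $u$ is strictly concave between consecutive nodes and monotone on the two outer half-lines. So $F$ is a union of at most $n$ nondegenerate intervals. In the upper half-plane $\C_+$ let
$$\Phi(z)=\sum\alpha_j\log(z-x_j)-t,\qquad0<\arg(z-x_j)<\pi.$$
Since $\operatorname{Im}\Phi'<0$ in the convex domain $\C_+$, the map $\Phi$ is injective. Put $\gamma_j=\sum_{i>j}\alpha_i$ for $0\le j\le n$, and $h_j=\max_{[x_j,x_{j+1}]}u-t$ for $1\le j<n$. The boundary values show that $\Phi$ is the Schwarz--Christoffel map onto the strip $0<\operatorname{Im}\zeta<\pi$ slit along the rays $(-\infty,h_j]+i\pi\gamma_j$, $1\le j<n$. Below, functions on $\overline{\C_+}$ are extended to $\C$ by reflection in the real axis.

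(a) The function $f=e^{2\Phi}$ is injective in $\C_+$ and continuous on its closure. It maps $F$ into the union $S$ of the segments $[0,e^{2\pi i\gamma_j}]$, $1\le j\le n$. Let $\phi=(R-\frac12g_S\circ f)_+$. Then $\phi=R$ on $F$. By conformal invariance and Lemma \ref{facts}(b),
$$\int|\nabla\phi|^2\le2\cdot\frac14\int_{\{g_S<2R\}}|\nabla g_S|^2=2\pi R.$$
As $z\to\infty$ we have $\frac12g_S(f(z))=\log|z|-t-\frac12\log\capa S+o(1)$. Hence $\phi$ vanishes for $|z|\ge\varrho$, where $\log\varrho=R+t+\frac12\log\capa S+o(1)$ as $R\to\infty$. Lemma \ref{cond} gives $\log(\varrho/\capa F)\ge R$. Letting $R\to\infty$ we obtain $\tau\ge-\frac12\log\capa S$, and Lemma \ref{dub} finishes the proof.

(b) We use Gr\"otzsch's method of strips. The functions
$$\Psi_j(\zeta)=\Phi^{-1}(\alpha_j\log\zeta+i\pi\gamma_j),\qquad1\le j\le n,$$
map $\C_+$ conformally onto disjoint subdomains of $\C_+$. They extend continuously to $\overline{\C_+}$, with $\Psi_j(0)=x_j$. Since no $h_i$ is negative, $\Psi_j([-1,1])\subset F$. Moreover
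$$g_F(\Psi_j(\zeta))=\alpha_j\log|\zeta|+\tau+o(1)\qquad(\zeta\to\infty).$$
Thus $\phi_j=(R-g_F\circ\Psi_j)_+$ equals $R$ on $[-1,1]$, and it vanishes for $\log|\zeta|\ge(R-\tau+o(1))/\alpha_j$ as $R\to\infty$. We use Lemma \ref{facts}(b), then Lemma \ref{cond} with $\capa[-1,1]=\frac12$, and then Jensen's inequality:
$$2\pi R\ge\sum_j\int|\nabla\phi_j|^2\ge\sum_j\frac{2\pi R^2\alpha_j}{R-\tau+\alpha_j\log2+o(1)}\ge\frac{2\pi R^2}{R-\tau+(\log2)\sum\alpha_j^2+o(1)}.$$
The assertion follows when $R\to\infty$.
\end{proof}

We now realize a given union of intervals as a set of this kind with small masses. The nodes are chosen by equioscillation, as for prescribed masses in \cite{fnr}. Here the distribution of the mass among the intervals has to be found at the same time.

\begin{lemma}\label{exist}
Let $F=\bigcup_{i=1}^m[a_i,b_i]$, where $a_1<b_1<\dots<a_m<b_m$, and let $N\ge1$ be an integer. There is a $\mu\in\mathcal R_{N+m-1}(F)$ such that $U^\mu\ge w(F)-\frac1N\log2$ on $F$.
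\end{lemma}

\begin{proof}
By scaling we may assume that $\diam F\le1$. Fix a small $\eta>0$. For a probability vector $\beta=(\beta_1,\dots,\beta_m)$ and $1\le l\le N$ put
$$p_{il}=\min\Big\{\frac1N,\Big(\beta_i-\frac{l-1}N\Big)_+\Big\},\qquad\alpha_{il}=\frac{p_{il}+\eta}{1+mN\eta}.$$
Then $\sum_lp_{il}=\beta_i$, and the number of nonzero $p_{il}$ is $\sum_i\lceil N\beta_i\rceil\le N+m-1$. Also $0<\alpha_{il}\le1/N$ and $\sum\alpha_{il}=1$. Consider nodes
$$a_i=x_{i0}\le x_{i1}\le\dots\le x_{iN}\le x_{i,N+1}=b_i.$$
They are described by the probability vectors $s_i=(s_{i0},\dots,s_{iN})$, where $s_{il}=(x_{i,l+1}-x_{il})/(b_i-a_i)$. So the data $(\beta,s_1,\dots,s_m)$ range over a product $\Pi$ of simplices. Let
$$P(x)=\prod_{i=1}^m\prod_{l=1}^N|x-x_{il}|^{\alpha_{il}},\qquad u=\log P,$$
and define
$$v_{i0}=P(a_i),\qquad v_{iN}=P(b_i),\qquad v_{il}=\max_{[x_{il},x_{i,l+1}]}P\quad(0<l<N).$$
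Put $v_i=\max_lv_{il}$. These functions are continuous on $\Pi$, and $v_{il}=0$ if and only if $s_{il}=0$.

Assign to each point of $\Pi$ the set of all $(\beta',s_1',\dots,s_m')\in\Pi$ such that $\beta'$ is carried by the indices $i$ at which $v_i$ is largest, and each $s_i'$ is carried by the indices $l$ at which $v_{il}$ is smallest. These sets are nonempty and convex, and the correspondence has a closed graph. By Kakutani's theorem it has a fixed point, which we consider from now on. For each $i$ some $s_{il}$ is positive, so $\min_lv_{il}>0$. Hence all $s_{il}$ are positive, the nodes are distinct, and $v_{il}=v_i$ for all $l$.

We claim that $v_1=\dots=v_m$ if $\eta$ is small enough, depending only on $F$ and $N$. Suppose not, and let $v_i$ be the smallest of these numbers. Then $\beta_i=0$, so the nodes in $I=[a_i,b_i]$ carry a total mass of at most $N\eta$. If $i>1$, then $u$ is concave on $(x_{i-1,N},x_{i1})$ and $u(b_{i-1})\ge u(a_i)$. Therefore $u\le u(a_i)$ on $[a_i,x_{i1}]$. For $i=1$ this holds by monotonicity. Arguing in the same way at $b_i$, we find that
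\begin{equation}\label{top}
u\le\log v_i\ \text{ on }I,\qquad u(a_i)=u(b_i)=\log v_i.
\end{equation}
Write $u=u_1+u_2$, where $u_1$ collects the terms with nodes in $I$, and let $\ell=b_i-a_i$. We have $u_1\le0$ on $I$, and the mean of $u_1$ over $I$ is at least $-N\eta(1+\log\frac2\ell)$. Further, $u_2\ge\log v_i$ at both ends of $I$, and $u_2''\le-(1-N\eta)$ on $I$. So the mean of $u$ over $I$ is at least
$$\log v_i+(1-N\eta)\frac{\ell^2}{12}-N\eta\Big(1+\log\frac2\ell\Big).$$
For small $\eta$ this contradicts \eqref{top}, and the claim is proved.

Denote the common value of the $v_i$ by $e^t$. Then $u=t$ at all the points $a_i$, $b_i$. By strict concavity between the nodes and monotonicity outside them, $F=\{x\in\R:u(x)\le t\}$. Between any two consecutive nodes $u$ reaches the value $t$. Thus Lemma \ref{comb}(b) gives
$$\max_Fu=t\le\log\capa F+(\log2)\sum\alpha_{il}^2\le\log\capa F+\frac{\log2}N.$$
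Finally let $\eta\to0$ along a sequence for which the fixed points converge. The limit measure $\mu=\sum p_{il}\delta_{x_{il}}$ belongs to $\mathcal R_{N+m-1}(F)$. It satisfies the required inequality on $F$ outside the finitely many limiting nodes. Since $\exp(-U^\mu)$ is continuous, the inequality holds on all of $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}]
Let $F\supset K$ be a union of at most $m$ disjoint nondegenerate intervals. Lemma \ref{exist} with $N=n-m+1$ gives $M_n(\C,K)\ge w(F)-\frac1N\log2$, and the upper bound follows.

Now let $\mu\in\mathcal R_n(\C)$. Projecting the atoms onto $\R$ does not decrease the potential on $K$, so we may assume that they are real. Put $u=-U^\mu$ and $t=\max_Ku$. The set $F$ of Lemma \ref{comb} contains $K$ and has at most $n$ components. By part (a) of that lemma,
$$w(K)-\inf_KU^\mu=(t-\log\capa F)+\log\frac{\capa F}{\capa K}\ge\frac{\log2}n+d_n.\qedhere$$
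\end{proof}

A regular set $K\subset\R$ is a Parreau--Widom set if the maxima of $g_K$ over the bounded gaps of $K$ have a finite sum.

\begin{corollary}\label{two}
Let $K\subset\R$ be compact with positive capacity.

\noindent{\rm(a)} If $P$ is a monic polynomial of degree $p\ge1$ with at most $n$ distinct zeros, then
$$\|P\|_K\ge2^{p/n}\capa(K)^p.$$

\noindent{\rm(b)} We have $ne_n^*\to\log2$ if and only if $nd_n\to0$. This is the case for every Parreau--Widom set.

\noindent{\rm(c)} If $K$ is a union of $m$ disjoint nondegenerate intervals, then for $n\ge m$
$$\frac{\log2}n\le e_n^*\le e_n\le\frac{\log2}{n-m+1}.$$
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{poly} and Theorem \ref{real}, and (c) from Theorem \ref{real} and Lemma \ref{exist}. In (b), necessity is given by the lower bound of Theorem \ref{real}. If $nd_n\to0$, then the upper bound with $m=\lceil\theta n\rceil$ yields $\limsup ne_n^*\le(\log2)/(1-\theta)$ for every $\theta\in(0,1)$.

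Let $K$ be a Parreau--Widom set. Let $h_1\ge h_2\ge\dots$ be the maxima of $g_K$ over the bounded gaps, completed by zeros if there are finitely many. Since $g_K$ is concave in each gap, the set $\{x\in\R:g_K(x)\le h_n\}$ has at most $n$ components. Its capacity is at most $e^{h_n}\capa K$. So $d_n\le h_n$, and $nh_n\to0$ because the sequence $h_n$ is monotone and summable.
\end{proof}

\remark For $p=n$ part (a) is Schiefermayr's inequality. By (b), the quantity $\exp(ne_n^*)$, which plays the role of $W_n$, tends to $2$ on all real Parreau--Widom sets. The oscillation of the classical Widom factors on these sets is therefore due to the equality of the masses.

\section{Appendix}

The following examples show which rates occur, and that the estimates cannot be improved.

\medskip

\noindent{\bf Examples.}

\noindent{\bf(1)} For $K=[-1,1]$, Corollary \ref{two}(c) gives $e_n=e_n^*=\frac1n\log2$. So the lower bound of Theorem \ref{real} is attained, and free masses bring no gain over the Chebyshev polynomial. On the ternary Cantor set, Theorems \ref{perfect} and \ref{real} show that $e_n$ and $e_n^*$ are of the exact order $1/n$.

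\medskip

\noindent{\bf(2)} Let $1\le m\le n$, $N=n-m+1$ and
$$K=[-1,1]\cup\{16j:1\le j\le m-1\}.$$
Then $w(K)=\log2$ and $d_m=0$. We show that $e_n^*=\frac1N\log2$. Hence the upper bound of Theorem \ref{real} is attained, and the last term in Theorem \ref{main} has the right order for all $m$ and $n$.

Let $\mu\in\mathcal R_n(\C)$ and $u=-U^\mu$. We have to prove that $\max_Ku\ge\frac1N\log2-\log2$, so we may assume that $u\le0$ on $K$. Integration against $\omega_{[-1,1]}$ gives $\int g_{[-1,1]}\,d\mu\le\log2$. Since $g_{[-1,1]}(z)\ge\log^+|z|$, at least half of the mass lies in $B(0,4)$. If there were no atom in $B(16j,1)$, we would have $u(16j)\ge\frac12\log12>0$. So each of these $m-1$ discs contains an atom, and these atoms make a nonnegative contribution to $u$ on $[-1,1]$. There remain at most $N$ atoms, of total mass $a\in[\frac12,1]$. By Example (1),
$$\max_{[-1,1]}u\ge a\Big(\frac{\log2}N-\log2\Big)\ge\frac{\log2}N-\log2.$$

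\medskip

\noindent{\bf(3)} Let $y_1>y_2>\dots$ tend to zero, with $y_j-y_{j+1}$ nonincreasing, and let $K=[-1,0]\cup\{y_j:j\ge1\}$. Then $\capa K=\frac14$ and
$$d_n=\log(1+y_n).$$
Indeed, the set $[-1,y_n]\cup\{y_1,\dots,y_{n-1}\}$ gives the upper bound. Conversely, a real compact set $F\supset K$ with at most $n$ components contains all but at most $n-1$ of the gaps $(y_{j+1},y_j)$. Its length is therefore at least $1+y_n$, and its capacity is at least one quarter of its length \cite[Section 5.3]{ra}.

By Theorem \ref{main} the convergence $M_n(K,K)\to w(K)$ can thus be arbitrarily slow. For $y_j=j^{-\gamma}$ with $0<\gamma<1$, Corollary \ref{rates}(c) gives $n^\gamma e_n\to1$. For $\gamma>1$, Corollary \ref{two}(b) gives $ne_n^*\to\log2$.

\end{document}
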